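# Common dense domains for generators of commuting nonexpansive semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the generators of countably many commuting nonexpansive semigroups on a closed convex subset of a superreflexive Banach space have a common dense domain. If the space is uniformly convex, the generator of the product of finitely many such semigroups lies between the sum of their generators and its closure. We also construct two commuting nonexpansive semigroups on a closed convex subset of a reflexive space whose generators have dense but disjoint domains.

*Keywords:* Nonexpansive semigroup; Generator; Halpern iteration; Superreflexive space; Maximal monotone operator

## 1. Introduction

Fix a real Banach space $E$ and a nonempty closed convex set $C\subset E$. The generator of a nonexpansive semigroup $\{T(s)\mid s\ge 0\}$ on $C$ is
$$Gx=\lim_{s\downarrow0}\frac{T(s)x-x}{s},$$
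and its domain $D(G)$ is the set where the limit exists in norm. Kōmura [12] proved that $D(G)$ is dense in $C$ when $E$ is a Hilbert space. This is why maximal monotone operators and nonexpansive semigroups, which Nakajo and Takahashi [13] treated by one method, correspond to each other. The theorem was extended to finite-dimensional spaces by Crandall and Liggett [7], to uniformly smooth spaces by Baillon [2], and to reflexive spaces with a uniformly Gâteaux differentiable norm by Reich [16,17].

These results concern a single semigroup. For finitely many commuting *linear* semigroups, averaging over the parameters gives a common dense domain [9,11], and Trotter [20] showed that the closure of the sum of the generators generates the product. Neither approach applies to two nonlinear semigroups. Averages do not commute with nonlinear mappings, and the resolvents of one semigroup need not commute with the other. We know of no earlier common domain theorem for general commuting nonlinear semigroups, even for two of them on a Hilbert space.

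Our aim is to prove such a theorem. We show that if $E$ is superreflexive, then any countable commuting family of nonexpansive semigroups on $C$ has a dense set of points at which every finite subfamily is jointly differentiable (Theorem 3.7). The proof constructs no resolvents. It uses the iteration of Halpern [10] with a moving anchor,
$$y_0=a_0,\qquad y_k=\frac{2}{k+2}\,a_k+\frac{k}{k+2}\,Vy_{k-1},\tag{1}$$
to prolong a Lipschitz approximation of an orbit from a small box to all times. A common fixed point theorem then improves the approximation on a smaller box, and the two steps are repeated. For uniformly convex norms the fixed point theorem needed is Browder's [5]. For other superreflexive norms we use the recent preprint [14].

In uniformly convex spaces we deduce a nonlinear form of Trotter's theorem (Theorem 4.2), and in Hilbert spaces a sum theorem for maximal monotone operators (Theorem 4.3). Lastly, we show that superreflexivity cannot be weakened to reflexivity: the theorem fails for two semigroups in a space of the class considered by Reich (Theorem 5.2).

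## 2. Preliminaries

A nonexpansive semigroup on $C$ is a family $\mathcal S=\{T(s)\mid s\ge0\}$ of nonexpansive self-mappings of $C$ such that $T(0)=I$, $T(s+s')=T(s)T(s')$, and $s\mapsto T(s)x$ is continuous for each $x$. The *speed* of $x\in C$ is
$$|x|=\sup_{s>0}\frac{\|T(s)x-x\|}{s}=\lim_{s\downarrow0}\frac{\|T(s)x-x\|}{s}\in[0,\infty].$$
The two expressions agree because $s\mapsto\|T(s)x-x\|$ is continuous and subadditive. The speed is lower semicontinuous, and it equals $\|Gx\|$ on $D(G)$. It is not increased by a nonexpansive mapping that commutes with $\mathcal S$.

Semigroups $\mathcal S_i=\{T_i(s)\}$ *commute* if $T_i(s)T_j(s')=T_j(s')T_i(s)$ for all $i,j,s,s'$. Their generators and speeds are written $G_i$ and $|\cdot|_i$. For $t\in\mathbf R_+^d=[0,\infty)^d$, put $T(t)=T_1(t_1)\cdots T_d(t_d)$. Then
$$\|T(t)x-T(t')x\|\le\sum_{i=1}^d\|T_i(|t_i-t_i'|)x-x\|,\tag{2}$$
so $t\mapsto T(t)x$ is continuous. We order $\mathbf R^d$ by coordinates and put $\mathbf 1=(1,\dots,1)$.

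A Banach space is superreflexive if and only if it has an equivalent uniformly convex norm; see [3]. Nonexpansiveness always refers to the given norm. Uniform convexity passes from $E$ to $L^2([0,1]^d;E)$ [8] and to ultrapowers. Hence superreflexivity does too.

The next theorem is due to Browder [5] for uniformly convex spaces. The general case is the corollary on commuting families in [14], which combines the main theorem of that paper with a theorem of Bruck [6].

**Theorem 2.1.** *Every commuting family of nonexpansive self-mappings of a nonempty bounded closed convex subset of a reflexive Banach space has a common fixed point.*

We use it only in Lemma 3.3, and Browder's case is enough whenever $E$ is uniformly convex. We also need Rademacher's theorem in the following form; see [3, Chapter 6].

**Theorem 2.2.** *A Lipschitz mapping from an open subset of $\mathbf R^d$ into a reflexive Banach space is Fréchet differentiable almost everywhere.*

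## 3. Density theorems for commuting nonexpansive semigroups

In this section $E$ is superreflexive and $\mathcal S_1,\dots,\mathcal S_d$ are commuting nonexpansive semigroups on $C$. Let $M\in\mathbf R_+^d$ and $r>0$. A mapping $w$ from a product of intervals $Q\subset\mathbf R_+^d$ into $C$ is *$M$-Lipschitz* if
$$\|w(t)-w(t')\|\le\sum_iM_i|t_i-t_i'|\qquad(t,t'\in Q).$$
It is an *$(M,r)$-shadow of $z\in C$ on $Q$* if, in addition, $\|w(t)-T(t)z\|\le r$ on $Q$. We abbreviate $M+c\mathbf 1$ to $M+c$.

For a constant anchor, the following estimate goes back to Sabach and Shtern [18].

**Lemma 3.1.** *Let $V:C\to C$ be nonexpansive and $n\ge1$. Suppose that $z,a_0,\dots,a_n\in C$ satisfy $\|a_k-V^kz\|\le r$ and $\|a_k-a_{k-1}\|\le\mu$. Define $y_k$ by (1), and put $y=Vy_{n-1}$. Then*
$$\|y-V^nz\|\le r,\qquad\|Vy-y\|\le\mu+\frac{8r}{n}.$$
*If $y'$ is obtained in the same way from anchors $a_k'$, then $\|y-y'\|\le\max_k\|a_k-a_k'\|$.*

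**Proof.** Induction gives the last assertion and $\|y_k-V^kz\|\le r$. In particular, $\|y-V^nz\|\le r$ and $\|a_k-Vy_{k-1}\|\le2r$.

Put $\alpha_k=2/(k+2)$ and $d_k=\|y_k-y_{k-1}\|$. From $y_1-y_0=(a_1-a_0)+\frac13(Vy_0-a_1)$ we get $d_1\le\mu+2r/3$. For $k\ge2$,
$$y_k-y_{k-1}=\alpha_k(a_k-a_{k-1})+(1-\alpha_k)(Vy_{k-1}-Vy_{k-2})+(\alpha_k-\alpha_{k-1})(a_{k-1}-Vy_{k-2}),$$
and therefore
$$d_k\le\alpha_k\mu+(1-\alpha_k)d_{k-1}+\frac{4r}{(k+1)(k+2)}.$$
By induction, $d_k\le\mu+4r/(k+2)$. Consequently,
$$\|Vy-y\|\le\|Vy_{n-1}-y_{n-1}\|\le d_n+\alpha_n\|a_n-Vy_{n-1}\|\le\mu+\frac{8r}{n+2}.\qquad\square$$

**Lemma 3.2.** *Let $\sigma>0$. If $z$ has an $(M,r)$-shadow on $[0,\sigma]^d$, then $T(\sigma\mathbf 1)z$ has an $(M+8r/\sigma,r)$-shadow on $\mathbf R_+^d$.*

**Proof.** We prolong one variable at a time. Let $w$ be an $(M,r)$-shadow of $z$ on $[0,\sigma]\times Q'$, where $Q'$ is any product of $d-1$ intervals. Fix $n$, and put $h=\sigma/n$ and $V=T_1(h)$. For $t'\in Q'$, apply Lemma 3.1 to the point $T(0,t')z$ and the anchors $a_k=w(kh,t')$. We obtain $y^{(n)}(t')\in C$ with
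$$\|y^{(n)}(t')-T(\sigma,t')z\|\le r,\qquad\|Vy^{(n)}(t')-y^{(n)}(t')\|\le(M_1+8r/\sigma)h.$$
Moreover, $y^{(n)}$ is $(M_2,\dots,M_d)$-Lipschitz.

For $s\ge0$, let $w_n(s,t')=V^{\lfloor s/h\rfloor}y^{(n)}(t')$. This has the same Lipschitz constants in $t'$, and
$$\begin{aligned}
\|w_n(s,t')-w_n(\bar s,t')\|&\le(M_1+8r/\sigma)(|s-\bar s|+h),\\
\|w_n(s,t')-T(\sigma+h\lfloor s/h\rfloor,t')z\|&\le r.
\end{aligned}$$
Take the pointwise weak limit of $w_n$ along a free ultrafilter. It has values in $C$. By weak lower semicontinuity of the norm, it is a shadow of $T_1(\sigma)z$ on $[0,\infty)\times Q'$. The constant $M_1$ has increased by $8r/\sigma$, while $r,M_2,\dots,M_d$ are unchanged. Repeating this in the other variables proves the lemma. □

The next lemma plays the part that the lemma of Shimizu and Takahashi [19] on ergodic means plays in [13].

**Lemma 3.3.** *Let $Y$ be a superreflexive space and $\theta>0$. There is a positive integer $N$ with the following property. Let $\mathcal V$ be a commuting family of nonexpansive self-mappings of a set $D\subset Y$. Let $K_0\subset\dots\subset K_N$ be nonempty convex subsets of $D$ of diameter at most $\rho$, where $\rho>0$, such that $V(K_n)\subset K_{n+1}$ for $V\in\mathcal V$ and $n<N$. Then some $v\in K_N$ satisfies $\|Vv-v\|\le\theta\rho$ for all $V\in\mathcal V$.*

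**Proof.** Suppose that for each $N$ there is a counterexample $\mathcal V^N$, $(K_n^N)_{n\le N}$. After translating and scaling, we may assume that $\rho=1$ and $0\in K_0^N$.

Form an ultrapower of $Y$ with respect to a free ultrafilter on the indices $N$. Let $\tilde K_n$ consist of the classes of sequences $(v_N)$ with $v_N\in K_n^N$ for all $N\ge n$. These sets are convex, increasing, and contained in the unit ball. Let $\tilde K$ be the closure of their union.

Each sequence $(V_N)$ with $V_N\in\mathcal V^N$ induces a nonexpansive mapping $\tilde V$ of the union into itself, and this extends to $\tilde K$. All these mappings commute. By Theorem 2.1 they have a common fixed point $q\in\tilde K$.

Choose $n$ and $\tilde v=[(v_N)]\in\tilde K_n$ with $\|\tilde v-q\|\le\theta/3$. For each $N\ge n$, there is $V_N\in\mathcal V^N$ with $\|V_Nv_N-v_N\|>\theta$. The induced mapping satisfies
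$$\theta\le\|\tilde V\tilde v-\tilde v\|\le2\|\tilde v-q\|\le2\theta/3,$$
which is impossible. □

**Lemma 3.4.** *There is a constant $L$, depending only on $E$ and $d$, with the following property. If $z$ has an $(M,r)$-shadow on $\mathbf R_+^d$ and $\sigma>0$, then there are $z'\in C$ and $t\in[0,L\sigma]^d$ such that $\|z'-T(t)z\|\le r$ and $z'$ has an $(M,r/4)$-shadow on $[0,\sigma]^d$.*

**Proof.** By rescaling time we may assume that $\sigma=1$. Take $N$ from Lemma 3.3 for $Y=L^2([0,1]^d;E)$ and $\theta=4^{-d}/8$. Give $Q=[0,4N+4]^d$ its normalized measure, so that $L^2(Q;E)$ is isometric to $Y$.

Put $u(t)=T(t)z$. Let $D$ consist of all $v\in L^2(Q;E)$ such that $v(t)\in C$ and $\|v(t)-u(t)\|\le r$ almost everywhere. For $h\in\mathbf R_+^d$, define
$$(V_hv)(t)=\begin{cases}T(h)v(t-h)&\text{if }t\ge h,\\ u(t)&\text{otherwise.}\end{cases}$$
Each $V_h$ is nonexpansive. Since $T(h)u(t-h)=u(t)$ for $t\ge h$, we have $V_h(D)\subset D$ and $V_hV_k=V_{h+k}$.

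Let $K_n$ consist of those $v\in D$ that agree almost everywhere on $[2n,4N+4]^d$ with an $M$-Lipschitz mapping. These sets are convex and increasing, their diameters are at most $2r$, and $K_0$ contains the given shadow. Also, $V_h(K_n)\subset K_{n+1}$ for $h\in[0,2]^d$. Lemma 3.3 gives $v\in K_N$ with
$$\|V_hv-v\|_{L^2(Q;E)}\le2\theta r\qquad(h\in[0,2]^d).\tag{3}$$
On $[2N,4N+4]^d$ we use the Lipschitz representative of $v$. It takes values in $C$ and is within $r$ of $u$ at every point of this cube.

The cube $Q_0=[2N,4N+2]^d$ has normalized measure $2^{-d}$. By (3), for each $h\in[0,2]^d$, the mean of $\|T(h)v(s)-v(s+h)\|$ over $s\in Q_0$ is at most $2^{d+1}\theta r$. By Fubini's theorem there is $s\in Q_0$ such that
$$\int_{[0,2]^d}\|T(h)v(s)-v(s+h)\|\,dh\le2\cdot4^d\theta r=\frac r4.\tag{4}$$
Define
$$z'=T(\mathbf 1)v(s),\qquad w'(t)=\int_{[0,1]^d}T(k)\,v(s+\mathbf 1+t-k)\,dk\quad(t\in[0,1]^d).$$
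Then $w'$ has values in $C$ and is $M$-Lipschitz. With $h=\mathbf 1+t-k\in[0,2]^d$, we have $T(t)z'=T(k)T(h)v(s)$. Thus (4) gives $\|w'(t)-T(t)z'\|\le r/4$ for every $t\in[0,1]^d$. Finally, $\|z'-T(s+\mathbf 1)z\|\le r$, so $L=4N+3$ is suitable. □

**Theorem 3.5.** *Let $E$ be superreflexive. There is a constant $\kappa$, depending only on $E$ and $d$, with the following property. If $z$ has an $(M,r)$-shadow on $\prod_{i=1}^d[0,\sigma_i]$, where $\sigma_i>0$, then there are $y\in C$ and $t\in\prod_{i=1}^d[0,2\sigma_i]$ such that*
$$\|y-T(t)z\|\le2r,\qquad|y|_i\le M_i+\frac{\kappa r}{\sigma_i}\quad(1\le i\le d).$$

**Proof.** We rescale each time variable so that $\sigma_i=1$. By Lemma 3.2, the point $z_0=T(\mathbf 1)z$ has an $(M+8r,r)$-shadow on $\mathbf R_+^d$.

Suppose that $z_{n-1}$ has a shadow on $\mathbf R_+^d$ with error $4^{1-n}r$. Apply Lemma 3.4 and then Lemma 3.2, both with $\sigma=2^{-n}/(L+1)$. We obtain $z_n\in C$ and $t^n\in[0,2^{-n}]^d$ such that
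$$\|z_n-T(t^n)z_{n-1}\|\le4^{1-n}r,\tag{5}$$
and $z_n$ has a shadow on $\mathbf R_+^d$ with error $4^{-n}r$. In this step each Lipschitz constant increases by $8(L+1)2^{-n}r$.

Put $\kappa=8L+16$. All the shadows are then $(M+\kappa r)$-Lipschitz. Hence
$$\|T(h)z_n-z_n\|\le\sum_i(M_i+\kappa r)h_i+2\cdot4^{-n}r\qquad(h\in\mathbf R_+^d).\tag{6}$$
By (5) and (6), $\|z_n-z_{n-1}\|=O(2^{-n})$, so $z_n$ converges to some $y\in C$. Passing to the limit in (6) gives $|y|_i\le M_i+\kappa r$. For $t=\mathbf 1+\sum_nt^n\in[0,2]^d$, summing (5) gives $\|y-T(t)z\|\le4r/3$. □

We now pass to countable families. Finite families are included by adding trivial semigroups.

**Theorem 3.6.** *Let $E$ be superreflexive, and let $\mathcal S_1,\mathcal S_2,\dots$ be commuting nonexpansive semigroups on $C$. Let $m\ge0$, and let $x\in C$ satisfy $|x|_i<\infty$ for $1\le i\le m$. For every $\varepsilon>0$, there is $y\in C$ such that $\|y-x\|\le\varepsilon$, $|y|_i<\infty$ for all $i$, and $|y|_i\le|x|_i+\varepsilon$ for $1\le i\le m$.*

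**Proof.** Put $y_m=x$. Let $d>m$, and suppose that $M_i=|y_{d-1}|_i$ is finite for $i<d$. Put $M_d=0$. Given $\sigma,r>0$, choose $\tau>0$ with $\|T_d(s)y_{d-1}-y_{d-1}\|\le r$ for $s\le2\tau$. By (2), the mapping
$$t\mapsto T(t_1,\dots,t_{d-1},0)y_{d-1}$$
is an $(M,r)$-shadow of $y_{d-1}$ on $[0,\sigma]^{d-1}\times[0,\tau]$. Theorem 3.5 gives $y_d$ with $|y_d|_d<\infty$ and
$$\|y_d-y_{d-1}\|\le3r+2\sigma\sum_iM_i,\qquad|y_d|_i\le M_i+\frac{\kappa r}{\sigma}\quad(i<d).$$
Choose first $\sigma$ and then $r$ so that $3r+2\sigma\sum_iM_i$ and $\kappa r/\sigma$ are at most $2^{-d}\varepsilon$. Then $y_d$ converges. Its limit has the required properties because each speed is lower semicontinuous. □

**Theorem 3.7.** *Let $C$ be a nonempty closed convex subset of a superreflexive Banach space, and let $\mathcal S_1,\mathcal S_2,\dots$ be commuting nonexpansive semigroups on $C$. Then $\bigcap_iD(G_i)$ is dense in $C$. Moreover, for a dense set of points $x$ in this intersection and for every $d$,*
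$$T_1(h_1)\cdots T_d(h_d)x=x+\sum_{i=1}^dh_iG_ix+o(h_1+\dots+h_d)\quad\text{as }h\to0\text{ in }\mathbf R_+^d.\tag{7}$$

**Proof.** By Theorem 3.6 with $m=0$, it is enough to approximate a point $y$ all of whose speeds are finite. Given $\varepsilon>0$, choose $\tau_i>0$ with $\sum_i\tau_i|y|_i<\varepsilon$. On $\Pi=\prod_i(0,\tau_i)$, the limit
$$u(t)=\lim_{d\to\infty}T_1(t_1)\cdots T_d(t_d)y$$
exists uniformly. It satisfies $\|u(t)-y\|<\varepsilon$ and $\|u(t)-u(t')\|\le\sum_i|y|_i|t_i-t_i'|$.

Give $\Pi$ the product of the normalized Lebesgue measures. For each $d$, the set where $u$ is differentiable with respect to the first $d$ variables is a Borel set. It has full measure by Theorem 2.2 and Fubini's theorem. Choose $t$ in all these sets, and put $x=u(t)$. For small $h\in\mathbf R_+^d$, we have $T(h)x=u(t+(h,0,0,\dots))$. This proves (7). □

Countability cannot be omitted. On complex $L^2(0,1)$, the groups $f\mapsto e^{isa}f$, with $a$ ranging over all real measurable functions, commute, and the common domain of their generators is $\{0\}$.

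## 4. Sum theorems for generators

In this section $E$ is uniformly convex. For semigroups generated by accretive operators, the first assertion of the next lemma goes back to Plant [15].

**Lemma 4.1.** *Let $\{T(s)\}$ be a nonexpansive semigroup on $C$, and let $|x|<\infty$. Then $x\in D(G)$. If $x_n\to x$ in $C$, $\limsup_n|x_n|\le|x|$, and $0<s_n\to0$, then*
$$v_n=\frac{T(s_n)x_n-x_n}{s_n}\to Gx.$$

**Proof.** Put $\ell=|x|$. We may assume that $\ell>0$. Let $0<\varepsilon<\ell/3$. Consider two vectors of norm at most $\ell+\varepsilon$ on which some norm-one functional is at least $\ell-3\varepsilon$. By uniform convexity their distance is at most a number $\gamma(\varepsilon)$ that tends to $0$ with $\varepsilon$.

Write $\varphi(t)=\|T(t)x-x\|$ and $q(t)=(T(t)x-x)/t$. Choose $\tau>0$ with $\varphi(2\tau)\ge2\tau(\ell-\varepsilon)$, and let $j$ be a norming functional of $q(2\tau)$. For $t\in[\tau,2\tau]$,
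$$\varphi(t)\ge j(T(t)x-x)\ge\varphi(2\tau)-\ell(2\tau-t)\ge(\ell-2\varepsilon)t.$$
Hence $\|q(t)-q(2\tau)\|\le\gamma(\varepsilon)$ on this interval.

The functions $\varphi_n(t)=\|T(t)x_n-x_n\|$ converge uniformly to $\varphi$, and $\varphi(2\tau)-\varphi(\tau)\ge(\ell-2\varepsilon)\tau$. Telescoping from $\tau$ in steps of length $s_n$, we find, for large $n$, a point $t_n\in[\tau,2\tau]$ with
$$\varphi_n(t_n)-\varphi_n(t_n-s_n)\ge(\ell-3\varepsilon)s_n.$$
Let $j_n$ be a norming functional of $T(t_n)x_n-x_n$. Since $\|T(t_n)x_n-T(s_n)x_n\|\le\varphi_n(t_n-s_n)$, we have $j_n(v_n)\ge\ell-3\varepsilon$. For large $n$ we also have $\|v_n\|\le\ell+\varepsilon$ and
$$j_n(q(t_n))\ge\frac{\varphi(t_n)-4\|x_n-x\|}{t_n}\ge\ell-3\varepsilon.$$
Therefore $\|v_n-q(2\tau)\|\le2\gamma(\varepsilon)$ for large $n$, and $(v_n)$ is a Cauchy sequence. Interlacing two choices of $(x_n,s_n)$ shows that the limit does not depend on the choice. Taking $x_n=x$ shows that $Gx$ exists and equals this limit. □

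We identify operators with their graphs.

**Theorem 4.2.** *Let $E$ be uniformly convex, and let $\mathcal S_1,\dots,\mathcal S_d$ be commuting nonexpansive semigroups on $C$. Let $G$ be the generator of the product semigroup $\{T_1(s)\cdots T_d(s)\}$. Then $D=\bigcap_iD(G_i)$ is dense in $C$ and invariant under all the semigroups, (7) holds at every $x\in D$, and*
$$G_1+\dots+G_d\subset G\subset\overline{G_1+\dots+G_d}.$$

**Proof.** By Lemma 4.1, $D$ is the set where all the speeds $|\cdot|_i$ are finite. It is therefore invariant, and it is dense by Theorem 3.6.

For $x\in D$ and $h\in\mathbf R_+^d$, put $x^i=T_{i+1}(h_{i+1})\cdots T_d(h_d)x$, with $x^d=x$. Then
$$T(h)x-x=\sum_i\big(T_i(h_i)x^i-x^i\big).$$
We have $|x^i|_i\le|x|_i$, and $x^i\to x$ as $h\to0$. Lemma 4.1 now gives (7), and with it the first inclusion.

Let $x\in D(G)$, and let $|\cdot|$ denote the speed for the product semigroup. Apply Theorem 3.6, with $m=1$, to the list consisting of the product semigroup followed by $\mathcal S_1,\dots,\mathcal S_d$. We obtain $x_n\in D$ with $x_n\to x$ and $\limsup_n|x_n|\le|x|$. Choose $s_n\to0$ so that the difference quotient at $x_n$ is within $1/n$ of $Gx_n$. By Lemma 4.1, $\sum_iG_ix_n=Gx_n\to Gx$. □

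We apply this in a Hilbert space, using the following facts from [4, Chapters II–IV]. A maximal monotone operator $A$ generates a nonexpansive semigroup on the convex set $\overline{D(A)}$, and this semigroup determines $A$. Its generator is $-A^0$, with domain $D(A)$, where $A^0x$ is the element of least norm in $Ax$. Every Lipschitz solution of $u'+Au\ni0$ is an orbit. Finally, every monotone operator with domain in $C$ has a maximal monotone extension with domain in $C$.

**Theorem 4.3.** *Let $A$ and $B$ be maximal monotone operators on a Hilbert space with $\overline{D(A)}=\overline{D(B)}=C$, and suppose that their semigroups commute. Then $D(A)\cap D(B)$ is dense in $C$, and $A+B$ has exactly one maximal monotone extension $W$ with domain in $C$. This extension generates the product semigroup, and $W^0=A^0+B^0$ on $D(A)\cap D(B)$.*

**Proof.** Density follows from Theorem 4.2. Let $W$ be any maximal monotone extension of $A+B$ with domain in $C$. Then $\overline{D(W)}=C$.

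For $x\in D(A)\cap D(B)$, the curve $u(s)=T_1(s)T_2(s)x$ is Lipschitz. By Theorem 4.2 it stays in $D(A)\cap D(B)$, and
$$-u'(s)=A^0u(s)+B^0u(s)\in Wu(s)$$
almost everywhere. So the semigroup of $W$ agrees with the product semigroup on a dense set, and hence on $C$. This determines $W$. The formula for $W^0$ is the first inclusion of Theorem 4.2. □

## 5. Counterexample in a reflexive Banach space

We first construct two commuting mappings. The starting point is the device of Alspach [1], which replaces a function by the indicator of its subgraph and is an isometry for the $L^1$-norm. We smooth it so that it works in $L^p$ for $p$ near $1$. A slowly moving real coordinate switches it off on its own range, and this makes the two mappings commute exactly.

**Lemma 5.1.** *Let $0<\eta\le1/100$. There are $p\in(1,2]$, a closed convex subset $K$ of $\mathbf R\oplus_2L^p$, a point $x_0\in K$, and commuting nonexpansive mappings $V_1,V_2:K\to K$ such that*
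$$\|V_1^aV_2^bx_0-x_0\|\le2+\eta(a+b)\qquad(a,b=0,1,2,\dots),\tag{8}$$
$$\|V_1x-V_2x\|\ge\tfrac12-24\eta\|x-x_0\|\qquad(x\in K).\tag{9}$$

**Proof.** *Parameters.* Write $\chi(a)=\min\{1,\max\{0,a\}\}$ and $R=\eta^{-4}$. For $s\in[0,R]$, put
$$s'=(1-\eta^5)s+\eta,\qquad c(s)=(1-12\eta^2)\,\chi(2-4s/R),\qquad m(s)=\exp\big(4\eta^{-3}(s-R)\big).$$
Then $s\le s'\le R$. Put $\beta=\exp(\eta^{-2})$. For $s\le R/2$, we have
$$s'-s\ge\eta/2,\qquad 3\beta m(s)\le\beta^2m(s)\le m(s'),\qquad\beta m(s)\le\exp(-\eta^{-7})\le\eta^7.\tag{10}$$
Choose an integer $N$ with $3N^{-1/2}\le m(0)$, and then $p\in(1,2]$ with $N^{1-1/p}\le1+\eta^2$.

For $a\in[0,1]$ and $1\le j\le N$, let $\phi_j(a)=\chi(Na-j+1)$. Each $\phi_j$ is nondecreasing and fixes $0$ and $1$. For a given $a$, at most one of the numbers $\phi_j(a)$ lies in $(0,1)$. Moreover,
$$\frac1N\sum_j\phi_j(a)=a,\qquad\phi_j(a)+\phi_{N+1-j}(1-a)=1.$$
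Since each $\phi_j$ is monotone and $N$-Lipschitz,
$$\frac1N\sum_j|\phi_j(a)-\phi_j(b)|^p\le N^{p-1}|a-b|^p\le(1+\eta^2)^p|a-b|^p.\tag{11}$$

*The mappings.* Give $\Omega=(\{1,\dots,N\}^2)^{\mathbf N}$ the uniform product measure, and write its points as $(j,l,\omega)$ with $\omega\in\Omega$. Let $Y=L^p(\Omega)\oplus_pL^p(\Omega)$, which is an $L^p$-space. The set
$$B=\{f=(f_1,f_2)\in Y\mid f_1,f_2\ge0,\ f_1+f_2\le1\}$$
is closed, convex, and contained in the unit ball. Let $Z$ consist of the elements of $B$ whose components take only the values $0$ and $1$. For $f\in B$, put
$$\delta(f)=\operatorname{dist}(f,Z),\qquad\mu(f)=\int_\Omega(f_1+f_2),\qquad Jf=(f_2,f_1).$$
Define $U,\Phi:B\to B$ by
$$(Uf)(j,l,\omega)=f(\omega),\qquad(\Phi f)(j,l,\omega)=\big(\phi_j(f_1(\omega)),\ \phi_{N+1-j}(f_2(\omega))\big).$$
Both preserve $\mu$. The mapping $U$ is an isometry, and $\Phi$ is $(1+\eta^2)$-Lipschitz by (11). They agree on $Z$ and map $Z$ into itself. It follows that
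$$\|\Phi f-Uf\|\le3\delta(f).\tag{12}$$
Replacing the fractional values of $\Phi f$ by $0$ shows that $\delta(\Phi f)\le(2/N)^{1/p}\le2N^{-1/2}$.

Now put
$$\begin{aligned}
\theta(s,f)&=\chi\big(\eta^2\log(\delta(f)/m(s))\big),\\
H(s,f)&=(1-\theta(s,f))\,Uf+\theta(s,f)\,\Phi f,\\
P(s,f)(j,l,\omega)&=\phi_l(c(s))\,H(s,f)(j,l,\omega),
\end{aligned}$$
where $\theta(s,f)=0$ if $\delta(f)=0$. Thus $\theta=0$ when $\delta(f)\le m(s)$, and $\theta=1$ when $\delta(f)\ge\beta m(s)$. The function $H(s,f)$ does not depend on $l$. We have $P(s,f)\in B$, and $P(s,f)=0$ for $s\ge R/2$. Define
$$V_1(s,f)=(s',P(s,f)),\qquad V_2(s,f)=(s',JP(s,f)).$$

*Nonexpansiveness.* Let $\delta(g)\le\delta(f)$, and abbreviate $\theta(s,f)$ to $\theta_f$. Then
$$H(s,f)-H(s,g)=(1-\theta_f)(Uf-Ug)+\theta_f(\Phi f-\Phi g)+(\theta_f-\theta_g)(\Phi g-Ug).$$
The last term vanishes if $\delta(g)=0$. Otherwise,
$$0\le\theta_f-\theta_g\le\eta^2\log\frac{\delta(f)}{\delta(g)}\le\frac{\eta^2\|f-g\|}{\delta(g)}.$$
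By (12), $H(s,\cdot)$ is therefore $(1+4\eta^2)$-Lipschitz. The $L^p$-norm of $l\mapsto\phi_l(c(s))$ is at most $c(s)^{1/p}\le c(s)^{1/2}\le1-6\eta^2$. Hence $P(s,\cdot)$ is $(1-\eta^2)$-Lipschitz.

On $[0,R/2]$, the function $\theta(\cdot,f)$ is $(4/\eta)$-Lipschitz, and by (10) it is constant unless $\delta(f)\le\eta^7$. By (12), $H(\cdot,f)$ has Lipschitz constant at most $12\eta^6\le\eta^4$ there. Since $c$ is $4\eta^4$-Lipschitz, (11) shows that $P(\cdot,f)$ is $9\eta^4$-Lipschitz on $[0,R/2]$, and hence on $[0,R]$.

With $a=|s-\bar s|$ and $b=\|f-g\|$, convexity of the square now gives
$$\begin{aligned}
\|V_i(s,f)-V_i(\bar s,g)\|^2&\le(1-\eta^5)^2a^2+\big((1-\eta^2)b+9\eta^4a\big)^2\\
&\le(1-\eta^5+81\eta^6)a^2+(1-\eta^2)b^2\le a^2+b^2.
\end{aligned}$$

*Commutativity.* We claim that
$$\delta(P(s,f))\le\min\{m(s'),3\eta^7\}.\tag{13}$$
We may assume that $s\le R/2$. If $\theta(s,f)=1$, then $\delta(H(s,f))\le2N^{-1/2}$. Otherwise $\delta(f)\le\beta m(s)$. For a fixed number $\theta\in[0,1]$, the mapping $(1-\theta)U+\theta\Phi$ is $2$-Lipschitz and preserves $Z$, so in this case $\delta(H(s,f))\le2\beta m(s)$. The factor $\phi_l(c(s))$ is fractional for at most one $l$, so multiplying by it increases $\delta$ by at most $N^{-1/p}\le N^{-1/2}$. In both cases,
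$$\delta(P(s,f))\le2\beta m(s)+3N^{-1/2}\le3\beta m(s),$$
and (13) follows from (10).

Put $g=P(s,f)$. By (13), $\theta(s',g)=\theta(s',Jg)=0$. Since $UJ=JU$, we get $P(s',Jg)=JP(s',g)$. This is the identity $V_1V_2(s,f)=V_2V_1(s,f)$.

*The set $K$ and the estimates.* Let
$$K=\{(s,f)\in[0,R]\times B\mid\mu(f)\ge1-24\eta s\},\qquad x_0=(0,(1,0)).$$
The set $K$ is closed and convex. Let $(s,f)\in K$. If $s\le R/4$, then
$$\mu(P(s,f))=c(s)\mu(f)\ge1-24\eta s-12\eta^2\ge1-24\eta s'.$$
If $s>R/4$, then $1-24\eta s'<0$. Thus $V_1$ and $V_2$ map $K$ into itself. Inequality (8) holds because $s'-s\le\eta$ and $\operatorname{diam}B\le2$.

For $g\in Z$, we have $\|g-Jg\|=(2\mu(g))^{1/p}\ge\mu(g)$. Since $\mu$ and $I-J$ are $2$-Lipschitz, $\|g-Jg\|\ge\mu(g)-4\delta(g)$ for all $g\in B$. Taking $g=P(s,f)$ and using (13), we obtain
$$\|V_1(s,f)-V_2(s,f)\|\ge1-24\eta(s+\eta)-12\eta^7\ge\tfrac12-24\eta s.$$
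This proves (9). □

**Theorem 5.2.** *Let $\rho:(0,1)\to(0,\infty)$ satisfy $\rho(s)\to0$ as $s\downarrow0$. There are a reflexive, strictly convex Banach space $E$ with a uniformly Gâteaux differentiable norm, a nonempty closed convex set $C\subset E$, and commuting nonexpansive semigroups $\mathcal S_1,\mathcal S_2$ on $C$ with densely defined generators such that*
$$\limsup_{s\downarrow0}\frac{\|T_1(s)x-T_2(s)x\|}{\rho(s)}=\infty\qquad\text{for every }x\in C.$$
*For $\rho(s)=s$, this gives $D(G_1)\cap D(G_2)=\emptyset$.*

**Proof.** For $k\ge1$, choose $0<\eta_k\le100^{-k}$ with $\rho(\eta_k)\le4^{-k}$. Take the objects of Lemma 5.1 for $\eta=\eta_k$. We pass to continuous time by the usual suspension.

Let $E_k=L^2([0,1)^2;\mathbf R\oplus_2L^p)$, and let $\hat K$ consist of its $K$-valued elements. We regard $x_0$ as a constant function. Extend $F\in\hat K$ to $\mathbf R_+^2$ by
$$\bar F(a+n)=V_1^{n_1}V_2^{n_2}F(a)\qquad(a\in[0,1)^2,\ n_1,n_2=0,1,2,\dots),$$
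and let $S(t)F$ be the restriction of $\bar F(\cdot+t)$ to $[0,1)^2$. Because $V_1$ and $V_2$ commute, the extension of $S(t)F$ is $\bar F(\cdot+t)$. Thus $S(t+t')=S(t)S(t')$. Each $S(t)$ is nonexpansive, since translation modulo $1$ preserves measure. The orbits are continuous, since $\bar F$ is locally square integrable. Also, $S(1,0)F=V_1\circ F$ and $S(0,1)F=V_2\circ F$.

On $C_k=2^{-k}(\hat K-x_0)$, define
$$T^k(t)x=2^{-k}\big(S(t/\eta_k)(x_0+2^kx)-x_0\big).$$
From (8), (9), and the triangle inequality in $L^2$, we get
$$\|T^k(t)0\|\le2^{-k}(3+t_1+t_2),\tag{14}$$
$$\|T^k(\eta_k,0)x-T^k(0,\eta_k)x\|\ge2^{-k-1}-24\eta_k\|x\|.\tag{15}$$

Let $E$ be the $\ell^2$-sum of the spaces $E_k$, let $C=\{x\in E\mid x_k\in C_k\text{ for all }k\}$, and put $T(t)x=(T^k(t)x_k)_k$. By (14) and dominated convergence, $T_1(s)=T(s,0)$ and $T_2(s)=T(0,s)$ are commuting nonexpansive semigroups on $C$. For each $x\in C$ and all large $k$, (15) gives
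$$\|T_1(\eta_k)x-T_2(\eta_k)x\|\ge2^{-k-2}\ge2^{k-2}\rho(\eta_k).$$
This proves the assertion about the upper limit.

Each $E_k$ is uniformly convex and uniformly smooth, by [8] and duality. Hence $E$ is reflexive, strictly convex, and smooth. Let $J_k$ be the duality mapping of $E_k$. For fixed $y\in E$, the derivative of $\frac12\|\cdot\|^2$ at $x$ in the direction $y$ is $\sum_k\langle y_k,J_kx_k\rangle$. On bounded sets, this is a uniformly convergent series of uniformly continuous functions of $x$. The norm of $E$ is therefore uniformly Gâteaux differentiable.

It remains to show that each $D(G_i)$ is dense. In the $k$th block, apply Lemma 3.1 with $V=V_i$, $z=x_0$, all anchors equal to $x_0$, $n=\lceil1/\eta_k\rceil$, and $r=4$. We obtain $y\in K$ with $\|y-x_0\|\le8$ and $\|V_iy-y\|\le32\eta_k$. For $F(a)=(1-a_i)y+a_iV_iy$, the extension $\bar F$ is $32\eta_k$-Lipschitz in the $i$th variable. Thus $q_k=2^{-k}(F-x_0)\in C_k$ has norm at most $9\cdot2^{-k}$ and $i$th speed at most $32\cdot2^{-k}$.

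Given $x\in C$, replace $x_k$ by $q_k$ for all large $k$. By Theorem 3.6, the finitely many remaining coordinates can be replaced by nearby points of finite $i$th speed. This shows that the points of finite $i$th speed are dense in $C$. Their $\mathcal S_i$-orbits are differentiable almost everywhere by Theorem 2.2, so $D(G_i)$ is dense. □
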